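\documentclass[smallcondensed]{svjour3}
\usepackage{amsmath,amssymb,booktabs,algorithm}
\smartqed
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\begin{document}

\title{Hilbert's Thirteenth Problem for Exponential Systems, up to Algebraic Functions, with Application to Sparse Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how many arguments special functions must have in order to express the solution to a nonsingular system of polynomial equations in some parameters, some unknowns, and the exponentials of these unknowns. A formula may use finitely many algebraic functions of any number of variables and arbitrary $C^\infty$ functions of $m$ variables. For every such system, we compute the least $m$ from a sensitivity matrix, and we construct a local formula attaining it. For logistic regression with $L$ samples and $N<L$ features, the least $m$ is $N(L-N)$ on open sets of data where the maximum likelihood estimator exists and is unique. With an $\ell_1$ penalty and $s$ active features, $1\le s<L$, it is $s(L-s+1)$. For the proximity operator of the $K$-class logistic loss with variable step size, it is $K$. These results concern exact formulas, not approximations.
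\end{abstract}

\section{Introduction}
The cost of a proximal splitting method depends on whether its proximity operators have closed forms. Brice\~no-Arias, Chierchia, Chouzenoux, and Pesquet \cite{BCCP} applied random Douglas-Rachford splitting \cite{CP} to sparse logistic regression, and expressed the proximity operator of the binary logistic loss through a generalized Lambert function of two variables \cite{MB,MS}. Their method visits the data by mini-batches and reduces multi-class problems to binary ones. This raises two questions. Would some further special function give a closed form for any number of classes? Could the training problem itself be solved by finitely many exact operations on parts of the data?

Such questions need a restriction on the special functions, since any function has a closed form once it is given a name. Hilbert's thirteenth problem \cite{Hilbert} restricts only their number of arguments. For continuous functions, the theorem of Kolmogorov and Arnold makes this restriction void \cite{Kolmogorov}. For analytic functions, Ostrowski \cite{Ostrowski} obtained obstructions from the absence of algebraic differential equations; see \cite{Vitushkin} for a survey. That argument does not apply to functions defined by exponential equations, which satisfy many differential equations. Beloshapka \cite{Beloshapka} developed a theory of the complexity of superpositions in two variables, and Stepanova \cite{Stepanova} constructed differentially algebraic functions of infinite complexity. For algebraic functions, we refer to \cite{FW}.

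A second tradition, going back to Liouville, fixes the list of allowed functions \cite{Ritt,Rosenlicht}. The closest recent work is that of Jaoui and Kirby \cite{JK}. They study which solutions to differential equations are \emph{exponentially algebraic}, that is, implicitly defined by exponential equations. To our knowledge, no published result determines how many variables are needed to express a general function of this class.

In this paper, we answer this question for smooth superpositions, with algebraic operations left free (Theorem~\ref{t:main}). The answer has three features. Firstly, it is exact for every nonsingular exponential system: one puts a sensitivity matrix in block triangular form over $\QQ$ and computes one rank per block. Secondly, the lower bound allows arbitrary $C^\infty$ special functions and formulas of any finite length, and it rules out agreement on any set of positive measure. Finally, the upper bound is constructive, and its special functions are again exponentially algebraic. Hence, other smooth functions never lower the number of variables.

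We then apply this result to logistic regression. With $L$ samples and $N<L$ features, the maximum likelihood estimator needs a special function of $N(L-N)$ variables on open sets of data. This is the number of data entries that remain after a linear change of features. We obtain the exact number for the $\ell_1$-penalized estimator as well. The proximity operator of the $K$-class loss, with the step size as a variable, needs $K$ variables. So no finite list of smooth special functions serves for all $K$.

Our tools are the differential forms of Ax \cite{Ax} and Rosenlicht \cite{Rosenlicht}. The decomposition into blocks is a linear algebra version of the predimension analysis of exponential equations \cite{Kirby,JK}. The idea of excluding first integrals over every extension field comes from the irreducibility proofs for Painlev\'e equations \cite{Nishioka,Umemura}. The normalization in the upper bound is borrowed from the method of moving frames \cite{FO}. Since algebraic operations are free here, we say nothing about Hilbert's original question on the equation of degree seven.

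Section~\ref{s:main} states and proves the general theorem. Section~\ref{s:logistic} treats logistic regression and its proximity operators. Section~\ref{s:algo} gives consequences for algorithms, and Section~\ref{s:concl} concludes.

\vspace{0.5em}
\textsc{Notation}: The parameters are $x=(x_1,\dots,x_n)$. Given $x_0\in\RR^n$, $\UU$ is an algebraic closure of the fraction field of $\CC[[x-x_0]]$. It carries the commuting derivations $\partial_i=\partial/\partial x_i$, whose common constants are $\CC$. Functions are mapped to $\UU$ by their Taylor series; on analytic germs this map is injective. For a subfield $G$ of $\UU$, $\overline G$ is its algebraic closure and $G\partial=\{\sum_i a_i\partial_i\mid a_i\in G\}$. The field $G$ is \emph{differential} if it is stable under every $\partial_i$. We write $G^D$ for the kernel of a derivation $D$ in $G$, $\Omega_{E/F}$ for the K\"ahler differentials, $\Lambda_G$ for the $G$-span of a set of vectors $\Lambda$, and $z^\mu=\prod_j z_j^{\mu_j}$.

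\section{Arity of exponential systems}\label{s:main}

\subsection{Problem and main result}

\begin{definition}
A \emph{formula of arity $m$} on an open subset of $\RR^n$ is a finite sequence $t_1,\dots,t_T$ of complex-valued $C^\infty$ functions. Each $t_i$ is a coordinate or results from one of the following steps.
\begin{itemize}
\item \emph{Algebraic step}: $Q(t_1,\dots,t_i)=0$, where $Q$ is a complex polynomial of positive degree in $t_i$ whose leading coefficient vanishes nowhere on the set.
\item \emph{Special step}: $t_i=\phi(u_1,\dots,u_m)$, with $u_1,\dots,u_m$ among $t_1,\dots,t_{i-1}$. Either $\phi$ is holomorphic, or $\phi$ is $C^\infty$ and its arguments are real.
\end{itemize}
The formula \emph{computes} $t_T$. The \emph{arity} of a function is the least $m$ for which a formula of arity $m$ computes it on some nonempty open set.
\end{definition}

\begin{problem}\label{pb}
Let $\OO\subset\RR^n$ be open and connected, let $y\colon\OO\to\CC^r$ be analytic, and set $z=(e^{y_j})_{1\le j\le r}$. Suppose that
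\[
P(x,y,z)=0\quad\text{and}\quad \det\big(P_y+P_z\Diag(z)\big)\neq0\quad\text{on }\OO,
\]
where $P\colon\CC^{n+2r}\to\CC^r$ is polynomial. Suppose also that $y_1,\dots,y_r$ are $\QQ$-linearly independent modulo constants. Find the arity of an analytic function $f\colon\OO\to\CC$ which is algebraic over $\CC(x,y,z)$.
\end{problem}

The independence assumption is a normalization. If it fails, write $y=M\tilde y+\text{const}$, with $M$ an injective integer matrix and $\tilde y$ independent modulo constants. Then keep as many equations as there are new unknowns, chosen with a nonzero Jacobian, and shrink $\OO$. Logarithms and real powers are covered by adding unknowns.

We use the following known facts, all in characteristic zero.

\begin{lemma}\label{l:known}
\begin{enumerate}
\item\label{k:ech} Let a subspace of $G^q$ be stable under some derivations (resp.\ automorphisms) of a field $G$, acting entrywise. Then the entries of its reduced echelon basis are killed (resp.\ fixed) by them.
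\item\label{k:const} \cite[Chapter~II, Section~1]{Kolchin} If a subfield $G$ of $\UU$ is stable under a derivation $D$ of $\UU$, then $G$ and $\UU^D$ are linearly disjoint over $G^D$.
\item\label{k:ros} \cite[Proposition~4]{Rosenlicht} Let $F\subset E$ be fields, let $e_1,\dots,e_q\in F$ be $\QQ$-linearly independent, and let $u\in E$ and $w_1,\dots,w_q\in E\setminus\{0\}$. If $du=\sum_l e_l\,dw_l/w_l$ in $\Omega_{E/F}$, then $u,w_1,\dots,w_q$ are algebraic over $F$.
\item\label{k:ax} \cite[Theorem~3]{Ax} If analytic germs $y_1,\dots,y_q$ are $\QQ$-linearly independent modulo constants, then $\CC(y,e^y)$ has transcendence degree at least $q+\operatorname{rank}(\partial_iy_j)$ over $\CC$.
\end{enumerate}
\end{lemma}

Fix $x_0\in\OO$ and set $E_0=\overline{\CC(x)}$, $E_*=\overline{E_0(y,z)}$, and $\omega_j=dy_j-dz_j/z_j$. Differentiating $P=0$ gives, in $\Omega_{E_*/E_0}$,
\begin{equation}\label{e:J}
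dy=J\omega,\qquad dz/z=(J-\Id)\omega,\qquad J=\big(P_y+P_z\Diag(z)\big)^{-1}P_z\Diag(z).
\end{equation}
Thus the $\omega_j$ span $\Omega_{E_*/E_0}$. Append to $y$ as few coordinates $x_i$ as needed to reach rank $n$, and apply Lemma~\ref{l:known}\ref{k:ax}. Removing the exponentials of these coordinates shows that $E_*$ has transcendence degree at least $r$ over $E_0$. So the $\omega_j$ form a basis.

Let $\delta_1,\dots,\delta_r$ be the dual basis of derivations, and let $\delta\varphi$ denote the row vector $(\delta_j\varphi)_j$, so that $d\varphi=(\delta\varphi)\,\omega$. Concretely, $\delta_j$ is the derivative with respect to $\varepsilon_j$, at $\varepsilon=0$, along the solution to $P(x,y,e^{y-\varepsilon})=0$. We therefore call $J=\partial y/\partial\varepsilon$ the \emph{sensitivity matrix}.

A subspace $\Lambda\subset\QQ^r$ of row vectors is \emph{invariant} if $\Lambda J\subset\Lambda_\UU$. Intersections of invariant subspaces are invariant. We call $J$ \emph{irreducible} if only $\{0\}$ and $\QQ^r$ are invariant.

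\begin{algorithm}
\caption{Computation of the arity in Problem~\ref{pb}}\label{a:arity}
\begin{enumerate}
\item Let $\Lambda$ be the smallest invariant subspace such that $\delta f\in\Lambda_\UU$.
\item Choose a maximal chain $\{0\}=\Lambda_0\subsetneq\dots\subsetneq\Lambda_B=\Lambda$ of invariant subspaces.
\item Replace $y$ by $My$, where $M$ is a nonsingular integer matrix whose first $\dim\Lambda_b$ rows span $\Lambda_b$, for every $b$. The new sensitivity matrix $MJM^{-1}$ is block lower triangular. Let $J_1,\dots,J_B$ be its first $B$ diagonal blocks.
\item For $b=1,\dots,B$, consider the entries of $J_b$ and their derivatives of all orders under the new derivations $\delta_j$ of block $b$. Let $\rho_b$ be the generic rank of their Jacobian matrix with respect to $x$.
\end{enumerate}
\end{algorithm}

All these functions are meromorphic on $\OO$, so nothing depends on $x_0$. We have $B=0$ exactly when $f$ is algebraic, in which case its arity is $0$.

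\begin{theorem}\label{t:main}
In Problem~\ref{pb}, suppose that $f$ is not algebraic. Then its arity is
\[
m^*=\max\{1,\rho_1,\dots,\rho_B\}.
\]
More precisely, the following hold.
\begin{enumerate}
\item\label{m:up} Every nonempty open subset of $\OO$ contains a nonempty open set on which $f$ is computed by a formula of arity $m^*$ with holomorphic special steps.
\item\label{m:low} The output of a formula of arity $m<m^*$ does not have the same Taylor series as $f$ at any point of $\OO$. It agrees with $f$ only on a Lebesgue null set.
\end{enumerate}
\end{theorem}

\subsection{Exponential extensions}
In this subsection, $F$ is an algebraically closed differential subfield of $\UU$ containing $x$. The tuples $y,z\in\UU^r$, $r\ge1$, satisfy $z_j\ne0$ and $\partial_iz_j=z_j\partial_iy_j$. We call $E=\overline{F(y,z)}$ an \emph{exponential extension} of $F$ if the forms $\omega_j$ are a basis of $\Omega_{E/F}$. We then define $\delta_j$ and $J$ as above. The common constants of the $\delta_j$ in $E$ are the elements of $F$. Set
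\[
\II=\{\delta^\alpha y_j\mid 1\le j\le r,\ |\alpha|\ge1\},\qquad
\Delta=\{D\in\UU\partial\mid D\II=0\},\qquad \rho=n-\dim_\UU\Delta.
\]
We call $\rho$ the \emph{rank} of the extension.

\begin{lemma}\label{l:basic}
The fields $F(y,z)$ and $E$ are stable under the $\partial_i$ and the $\delta_j$, and all these derivations commute. The space $\Delta$ is spanned by
\[
\Delta\cap F\partial=\{D\in F\partial\mid Dy\in F^r\}.
\]
\end{lemma}
\begin{proof}
The $\omega_j$ are also a basis of $\Omega_{F(y,z)/F}$, so the $\delta_j$ preserve $F(y,z)$. For any derivation $\theta$, write $\omega(\theta)=\theta y-\theta z/z$. Extend $\partial_i|_F$ to a derivation of $F(y,z)$, and subtract a combination of the $\delta_j$ to obtain $\partial'$ with $\omega(\partial')=0$. Then $\partial_i-\partial'$ is $F$-linear and annihilates $\omega$, so it vanishes. This proves stability.

Let $\theta,\theta'$ be two of the derivations $\partial_i,\delta_j$. Their bracket vanishes on $F$, and $\omega([\theta,\theta'])=\theta\,\omega(\theta')-\theta'\omega(\theta)=0$. So the bracket is zero.

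Since $\delta_j\II\subset\II$, the kernel in $E^n$ of the matrix $(\partial_iI)_{I\in\II,\,i}$ is stable under the $\delta_j$. By Lemma~\ref{l:known}\ref{k:ech}, it is spanned by vectors of $F^n$. Finally, $D\in F\partial$ commutes with the $\delta_j$. It therefore kills $\II$ if and only if $\delta_jDy=0$ for every $j$, that is, $Dy\in F^r$.
\qed\end{proof}

The next result is the core of the lower bound. It says that an irreducible extension has no new first integral in any direction outside $\Delta$.

\begin{lemma}\label{l:key}
Suppose that $J$ is irreducible, and let $D\in F\partial\setminus\Delta$. Then $E^D\subset F$.
\end{lemma}
\begin{proof}
Let $D\in F\partial$, and suppose that $C=E^D$ is not contained in $F$. We show that $D\in\Delta$. Set $C_F=C\cap F$ and $G=\overline{FC}\subset E$. The fields $C$ and $C_F$ are algebraically closed. The $\delta_j$ commute with $D$, so they preserve $C$ and $G$.

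Let $R\ne\{0\}$ be the $C$-span of the vectors $\delta H$, $H\in C$. The kernel of $\Omega_{E/F}\to\Omega_{E/G}$ is $\{c\,\omega\mid c\in R_E\}$. The space $R$ is stable under the $\delta_j$, so it has a basis in $C_F^r$. Write each vector $c$ of this basis as $c=\sum_le_l\mu_l$, where $\mu_l\in\ZZ^r$ and the $e_l\in C_F$ are $\QQ$-linearly independent. With $u=c\cdot y$ and $w_l=z^{\mu_l}$, we have
\begin{equation}\label{e:split}
c\,\omega=du-\sum_le_l\,dw_l/w_l\quad\text{in }\Omega_{E/F}.
\end{equation}
This form vanishes in $\Omega_{E/G}$. By Lemma~\ref{l:known}\ref{k:ros}, $u$ and the $w_l$ belong to $G$.

Let $\Lambda'$ be the $\QQ$-span of all the $\mu_l$ obtained from all the basis vectors $c$. Then $R_E\subset\Lambda'_E$. The form $dw_l/w_l=\mu_l(J-\Id)\omega$ vanishes in $\Omega_{E/G}$, so $\mu_l(J-\Id)\in R_E\subset\Lambda'_E$. Hence $\Lambda'$ is invariant and nonzero, which gives $\Lambda'=\QQ^r$.

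Now let $\Sigma$ be the group of automorphisms of $G$ that fix $C$ pointwise and map $F$ onto itself. Let $\sigma\in\Sigma$. The derivations $\sigma\delta_j\sigma^{-1}$ and $\delta_j$ agree on $F$ and on $C$, hence on $G$. Evaluating \eqref{e:split} on $\delta_j$ gives
\[
\delta_ju-\sum_le_l\,\delta_jw_l/w_l=c_j.
\]
Apply $\sigma$, which fixes $e_l$ and $c_j$, and subtract. As $j$ is arbitrary, we obtain
\[
d(\sigma u-u)=\sum_le_l\,\frac{d(\sigma w_l/w_l)}{\sigma w_l/w_l}\quad\text{in }\Omega_{E/F}.
\]
Lemma~\ref{l:known}\ref{k:ros} yields $\sigma w_l/w_l\in F$. Thus $\delta_jw_l/w_l$ is fixed by $\Sigma$.

We claim that every $a\in G$ fixed by $\Sigma$ lies in $C$. Since $\Sigma$ contains $\operatorname{Gal}(G/FC)$, we have $a\in FC$. So there are $h_1,\dots,h_q\in C$, linearly independent over $C_F$, such that the space
\[
\Big\{(p,p')\in F^q\times F^q\ \Big|\ a\sum_ip'_ih_i=\sum_ip_ih_i\Big\}
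\]
is nonzero. By Lemma~\ref{l:known}\ref{k:const}, $F$ and $C$ are linearly disjoint over $C_F$. Every automorphism of $F$ over $C_F$ thus extends to an element of $\Sigma$, and so preserves this space. The fixed field of these automorphisms is $C_F$. By Lemma~\ref{l:known}\ref{k:ech}, the space contains a nonzero pair with entries in $C_F$. For this pair $\sum_ip'_ih_i\ne0$, whence $a\in C$.

The entries of $\mu_l(J-\Id)$ therefore lie in $C$. The $\mu_l$ span $\QQ^r$, so $DJ=0$. Since $D$ commutes with the $\delta_j$, it kills $\II$.
\qed\end{proof}

Let $G\ni x$ be an algebraically closed differential subfield of $\UU$. Let $u_1,\dots,u_m\in G$, and let $t\in\UU$ be killed by every $D\in\UU\partial$ that kills $u_1,\dots,u_m$. The algebraic closure $G'$ of the differential field generated by $G$ and $t$ is said to result from $G$ by an \emph{$m$-step}.

\begin{lemma}\label{l:low}
Suppose that $J$ is irreducible and $m<\rho$. If $G$ results from $F$ by finitely many $m$-steps, then $E$ and $G$ are algebraically independent over $F$.
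\end{lemma}
\begin{proof}
We argue by induction. Suppose that the conclusion holds for $G$, and let $G'$ result from $G$ by an $m$-step. Then $E'=\overline{GE}$ is an exponential extension of $G$ with the same $J$, $\II$, and $\Delta$. The elements of $G\partial$ that kill $u_1,\dots,u_m$ form a space of dimension at least $n-m>\dim\Delta$. Choose such a $D$ outside $\Delta$.

By Lemma~\ref{l:key}, $E'^D=G^D$. By Lemma~\ref{l:known}\ref{k:const}, $E'$ and $\UU^D$ are linearly disjoint over $G^D$. Hence $E'$ and $G\,\UU^D$ are linearly disjoint over $G$. It remains to show that $G'\subset\overline{G\,\UU^D}$.

Choose a maximal subfamily of $u_1,\dots,u_m$ with independent gradients in $x$, say of size $q$. Complete it with coordinates to a family of $n$ elements with independent gradients. The dual basis $D_1,\dots,D_n$ of $G\partial$ consists of commuting derivations. Those with index above $q$ kill every $u_i$, hence $t$, hence every $D_1^{\alpha_1}\cdots D_n^{\alpha_n}t$. The latter elements generate a differential field over $G$. They are killed by $D$, which is a combination of $D_{q+1},\dots,D_n$.
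\qed\end{proof}

We turn to the construction of formulas. Any finitely many elements of $E_*$ are represented, with their algebraic and differential relations, by analytic branches on a small open subset of $\OO$. This subset can be taken inside any given nonempty open set. In the next lemma, we shrink it and move $x_0$ whenever needed.

\begin{lemma}\label{l:up}
Let $E\subset E_*$ be an exponential extension of $F$ of rank $\rho$. On some nonempty open set,
\[
y=a+\Phi(u_1,\dots,u_\rho),
\]
where $\Phi$ is holomorphic. The $u_i$ and the entries of $a$ are polynomials in elements of $F$ and logarithms of elements of $F$.
\end{lemma}
\begin{proof}
Choose $I_1,\dots,I_q\in\II$ such that $\delta I_1,\dots,\delta I_q$ form a basis of the $E$-span of $\{\delta I\mid I\in\II\}$. By inverting one nonzero element of $F[y,z]$, we obtain a smooth $F$-algebra $\mathcal A$ with the following properties. It contains the $z_j^{-1}$, it is stable under the $\partial_i$ and the $\delta_j$, the $\omega_j$ are a basis of $\Omega_{\mathcal A/F}$, and some $q\times q$ minor of $(\delta_jI_l)$ is invertible. By Cramer's rule, every $\delta I$ with $I\in\II$ is an $\mathcal A$-combination of the $\delta I_l$.

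The $I_l$ are algebraically independent over $F$, and $\CC^q$ is Zariski dense in $F^q$. So there is an $F$-algebra homomorphism $g\colon\mathcal A\to F$ with $g(I_l)\in\CC$ for every $l$. Set
\[
\beta=g(y)-\log g(z).
\]
The map $\partial_i\circ g-g\circ\partial_i$ is an $F$-linear derivation of $\mathcal A$ at the point $g$, and its value on $\omega$ is $\partial_i\beta$. For $D=\sum_ia_i\partial_i\in\UU\partial$, write $g(D\varphi)=\sum_ia_i\,g(\partial_i\varphi)$. We obtain
\begin{equation}\label{e:transport}
(\forall\varphi\in\mathcal A)\qquad D\,g(\varphi)=g(D\varphi)+g(\delta\varphi)\,D\beta .
\end{equation}

By Krull's intersection theorem, an element $\varphi\in\mathcal A$ is zero if $g(\delta^\alpha\varphi)=0$ for every $\alpha$. Since $\delta_j\II\subset\II$, a derivation $D\in F\partial$ kills $\II$ if and only if $g(D\II)=0$. Each of these two conditions defines a subspace of $\UU\partial$ spanned by elements of $F\partial$. Hence
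\begin{equation}\label{e:Delta}
\Delta=\{D\in\UU\partial\mid g(D\II)=0\}.
\end{equation}

Let $V\subset\UU^r$ be the common kernel of the rows $g(\delta I)$, $I\in\II$. It is also the common kernel of $g(\delta I_1),\dots,g(\delta I_q)$. Let $\Pi$ be a projector onto $V$ along a coordinate subspace. Its entries lie in the field generated by $g(\II)$. Let $u$ be the family made of $g(\II)$ and the entries of $(\Id-\Pi)\beta$. We claim that
\begin{equation}\label{e:first}
(\forall D\in\UU\partial)\qquad Du=0\iff D\in\Delta .
\end{equation}
Let $D\in\Delta$. Applied to the $I_l$, \eqref{e:transport} gives $D\beta\in V$. Applied to any $I\in\II$, it then gives $Dg(I)=0$. So $D\Pi=0$ and $D((\Id-\Pi)\beta)=0$. Conversely, if $Du=0$, then $D\Pi=0$ and therefore $D\beta\in V$. Now \eqref{e:transport} and \eqref{e:Delta} give $D\in\Delta$.

Set $a=g(y)-g(J)\Pi\beta$, and let $D\in\Delta\cap F\partial$. By Lemma~\ref{l:basic}, $Dy\in F^r$, so $g(Dy)=Dy$. From \eqref{e:transport} and $\Pi D\beta=D\beta$, we get
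\[
Da=Dy+g(J)D\beta-g(J)\Pi D\beta=Dy.
\]
Thus $\Delta$ kills $y-a$. By \eqref{e:first}, there are $\rho$ members $u_1,\dots,u_\rho$ of $u$ with independent gradients, and these gradients span those of the entries of $y-a$. The holomorphic rank theorem, applied at a general point, provides $\Phi$.
\qed\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
We work in the coordinates produced by Algorithm~\ref{a:arity}. Let $E_b$ be the algebraic closure of the field generated over $E_0$ by the $y_j,z_j$ of the first $b$ blocks. By \eqref{e:J} and the invariance of $\Lambda_b$, the differentials of these generators have the same span as the corresponding $\omega_j$. These $\omega_j$ are therefore a basis of $\Omega_{E_b/E_0}$, and $E_b$ is a differential field by Lemma~\ref{l:basic}.

It follows that $E_b$ is an exponential extension of $E_{b-1}$, with sensitivity matrix $J_b$ and rank $\rho_b$. The matrix $J_b$ is irreducible because the chain is maximal. Also $f\in E_B$, because $\delta f\in\Lambda_\UU$.

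\ref{m:up}: Elements of $E_0$ are computed by algebraic steps. Suppose that the elements of $E_{b-1}$ are computed by formulas of arity $m^*$. By Lemma~\ref{l:up}, so are the $y_j$ of block $b$. The $z_j$ follow by exponentiation, and the other elements of $E_b$ by algebraic steps. After $B$ stages we reach $f$.

\ref{m:low}: Suppose that the output of a formula of arity $m$ has the same Taylor series as $f$ at $x_0$. If $m=0$, then $f\in E_0$, which is excluded. So $m\ge1$. By the chain rule, the Taylor series of the members of the formula lie in a field $G$ resulting from $E_0$ by finitely many $m$-steps. In particular, $f\in G$.

Whenever some $\mu\in\ZZ^r$ satisfies $z^\mu\in G$ and $\mu\cdot y\notin G$, we adjoin $\mu\cdot y$ by a $1$-step. This happens at most $r$ times. We may thus assume that $z^\mu\in G$ implies $\mu\cdot y\in G$. Let $\Lambda'$ be the $\QQ$-span of the vectors $\mu$ with $z^\mu\in G$. Set $E'=\overline{GE_*}$ and
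\[
R=\{c\in E'^r\mid c\,\omega=0\text{ in }\Omega_{E'/G}\}.
\]
Each $\partial_i$ acts on $\Omega_{E'/G}$ by the Lie derivative $\varphi\,d\psi\mapsto(\partial_i\varphi)\,d\psi+\varphi\,d(\partial_i\psi)$, which kills the $\omega_j$. So $R$ is stable under the $\partial_i$, and it has a basis in $\CC^r$. Decomposing the basis vectors as in \eqref{e:split} and applying Lemma~\ref{l:known}\ref{k:ros} gives $R\subset\Lambda'_{E'}$.

Since $f\in G$, we have $\delta f\in R$. For $\mu\in\Lambda'$, we have $\mu\cdot y\in G$, hence $\mu J\in R$. Thus $\Lambda'$ is invariant and its span contains $\delta f$. By minimality, $\Lambda\subset\Lambda'$, that is, $E_B\subset G$.

Fix $b$, and perform the same $m$-steps starting from $E_{b-1}$. The resulting field contains $E_b$, which is transcendental over $E_{b-1}$. Lemma~\ref{l:low} forces $m\ge\rho_b$. Hence $m\ge m^*$.

Finally, the gradient of a $C^\infty$ function vanishes almost everywhere on its zero set. By induction, so do all its derivatives. A formula that agrees with $f$ on a set of positive measure thus has the same Taylor series as $f$ at some point. \qed

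\begin{remark}\
\begin{enumerate}
\item Algorithm~\ref{a:arity} involves only finite matrices. Write $J=\sum_le_lJ^{(l)}$, with $\QQ$-linearly independent functions $e_l$ and rational matrices $J^{(l)}$. The invariant subspaces are the common invariant subspaces of the $J^{(l)}$. Moreover, once the span of the gradients of the $\delta^\alpha y_j$ stops growing with $|\alpha|$, it is stable under the $\delta_j$. So the orders $1\le|\alpha|\le n$ suffice for computing $\rho_b$.
\item The functions $\Phi$ in Lemma~\ref{l:up} are themselves exponentially algebraic. Indeed, complete $u_1,\dots,u_\rho$ with coordinates $x'$ to a local chart. Then $\Phi(s)$ is the value of $y-a$ at the point where $(u_1,\dots,u_\rho)=s$ and $x'$ is fixed. At general points, these conditions and the equations defining $y$, $a$, and the $u_i$ form a nonsingular exponential system.
\item For $y+\gamma e^y=v$, the sensitivity is $J=\gamma z/(1+\gamma z)$, and $\delta J$ is a rational function of $J$. So $\rho=1$. The construction gives $y=v+\Phi(v+\log\gamma)$, which is the usual Lambert formula.
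\end{enumerate}
\end{remark}

\section{Sparse logistic regression}\label{s:logistic}

\subsection{The estimator}
Fix $\lambda\ge0$. Let the rows $a_\ell^\top$ of the data matrix $X\in\RR^{L\times N}$ be the feature vectors multiplied by their labels $\pm1$. The training problem is
\begin{equation}\label{e:train}
\underset{w\in\RR^N}{\text{minimize}}\quad\lambda\|w\|_1+\sum_{\ell=1}^Lh(a_\ell^\top w),\qquad h(t)=\log(1+e^{-t}).
\end{equation}
We regard its solution as a function of the $LN$ entries of $X$.

\begin{proposition}\label{p:est}
Let $\OO$ be a nonempty open set of data on which \eqref{e:train} has a unique solution $w$ with a constant sign pattern. Let $S$ be its support, and assume that $s=|S|$ satisfies $1\le s<L$. If $\lambda=0$, assume that $s=N$. Then, for every $i\in S$, the arity of $w_i$ is
\begin{equation}\label{e:arity}
m^*=\begin{cases}s(L-s+1)&\text{if }\lambda>0,\\ N(L-N)&\text{if }\lambda=0.\end{cases}
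\end{equation}
A formula of smaller arity agrees with $w_i$ only on a null set.
\end{proposition}
\begin{proof}
Let $A$ be the submatrix of $X$ formed by the columns in $S$, and write $w$ for $w_S$. We discard the null set where an $s\times s$ minor of $A$ vanishes, and we work on one component of what remains. Set
\[
c=\lambda\sign(w),\quad t=Aw,\quad\pi_\ell=\frac1{1+e^{t_\ell}},\quad W=\Diag\big(\pi_\ell(1-\pi_\ell)\big),\quad U=\operatorname{ran}A.
\]
The optimality conditions are
\begin{equation}\label{e:kkt}
t\in U,\qquad A^\top\pi=c.
\end{equation}
After clearing denominators, these are $L$ polynomial equations in $(A,t,e^t)$. They are nonsingular because $A^\top WA$ is positive definite. We take $y=t$ in Problem~\ref{pb}. The sensitivity matrix is
\[
J=A(A^\top WA)^{-1}A^\top W,
\]
which is, up to a diagonal similarity, the hat matrix of regression diagnostics \cite{Pregibon}.

\emph{Independence.} For $w\ne0$, the linear map $A\mapsto(Aw,A^\top\pi)$ has as its range the hyperplane of pairs $(p,p')$ with $\pi\cdot p=p'\cdot w$. So every pair $(w,t)$ near a given solution and satisfying $\pi\cdot t=c\cdot w$ is the solution for some nearby data. If $c\ne0$, the vectors $t$ thus fill an open set.

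If $c=0$, they fill a neighborhood of a point $t\ne0$ in the set $\{\sum_\ell\phi(t_\ell)=0\}$, where $\phi(\tau)=\tau/(1+e^\tau)$. This set is a smooth hypersurface near $t$, since some $t_\ell$ is negative and $\phi'>0$ there. If this neighborhood lay in an affine hyperplane, then $\sum_\ell\phi(t_\ell)$ would vanish on the whole hyperplane by analyticity. This is impossible, because $\phi$ is bounded above and tends to $-\infty$ at $-\infty$. In both cases, the $t_\ell$ are linearly independent modulo constants.

Hence $(t,\pi)$ has transcendence degree $L$ over $F=\overline{\CC(X)}$. It is therefore a generic point of the $L$-dimensional affine space defined by \eqref{e:kkt}. In particular, the entries of $w$ are algebraically independent over $F$.

\emph{Irreducibility.} Acting on row vectors, $J$ is a projector with kernel $U^\perp$ and range $WU$. Orthogonality refers here to the standard bilinear form. The space $U$ is a generic point of its Grassmannian over $\CC$, and we claim that $WU$ is too.

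Indeed, $(A,\pi)$ is a generic point of the irreducible variety $\{A^\top\pi=c,\ \pi\ne0\}$. So it suffices to realize a general $(L-s)$-dimensional complex subspace $T$ as $(WU)^\perp=W^{-1}U^\perp$. The vector $W^{-1}\pi=(1/(1-\pi_\ell))_\ell$ can be any vector with entries outside $\{0,1\}$. Choose it in $T$ if $c=0$, and outside $T$ otherwise. Then $U=(WT)^\perp$ has a basis $A$ with $A^\top\pi=c$, which proves the claim.

An invariant subspace of dimension $d$ spans the direct sum of its intersections with $U^\perp$ and $WU$, after extension of scalars. By genericity,
\[
d=\max\{0,d-s\}+\max\{0,d-L+s\}.
\]
Since $0<s<L$, this forces $d\in\{0,L\}$.

\emph{Rank.} We use Lemma~\ref{l:basic}. Let $D\in F\partial$ satisfy $\tau=Dt\in F^L$. For $\nu\in U^\perp\cap F^L$, differentiating $t=Aw$ gives $\nu\cdot\tau=\nu^\top(DA)w$. The entries of $w$ are algebraically independent over $F$, so both sides vanish identically in $w$. Thus $\tau\in U$ and $DA=AM$ for some $M\in F^{s\times s}$. Differentiating $A^\top\pi=c$ now yields
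\begin{equation}\label{e:quad}
A^\top\big(\tau_\ell\pi_\ell(1-\pi_\ell)\big)_\ell=M^\top c.
\end{equation}
By genericity, \eqref{e:quad} holds on the whole affine space $\{A^\top\pi=c\}$. Its quadratic part shows that $(\tau_\ell\nu_\ell^2)_\ell\in U^\perp$ for every $\nu\in U^\perp$.

Fix any $s+1$ indices. The vectors of $U^\perp$ supported on them are the multiples of one vector $\nu$, whose $s+1$ entries are all nonzero. So $\tau_\ell\nu_\ell$ takes a common value $\theta$ on these indices, and $0=\tau\cdot\nu=(s+1)\theta$. It follows that $\tau=0$, and then $M^\top c=0$.

Conversely, if $DA=AM$ and $M^\top c=0$, then $Dt\in U$ and $A^\top WDt=0$, so $Dt=0$. The action of $D$ on the columns outside $S$ is arbitrary. Therefore
\[
\rho=Ls-\dim\{M\mid M^\top c=0\},
\]
which is \eqref{e:arity}. Each $w_i$ is transcendental over $F$ and $J$ is irreducible, so Theorem~\ref{t:main} applies with $B=1$.
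\qed\end{proof}

\subsection{Proximity operator}
For $K\ge2$ classes and a sample of class $1$, the logistic loss is
\[
h_K(p)=\log\sum_{k=1}^Ke^{p_k}-p_1.
\]
Its proximity operator $\prox_{\gamma h_K}(v)$ is the minimizer of $\gamma h_K+\frac12\|\cdot-v\|^2$.

\begin{proposition}\label{p:prox}
Every component of $(\gamma,v)\mapsto\prox_{\gamma h_K}(v)$, defined on $]0,+\infty[\,\times\RR^K$, has arity $K$. For each fixed $\gamma>0$, every component of $v\mapsto\prox_{\gamma h_K}(v)$ has arity $K-1$.
\end{proposition}
\begin{proof}
Let $p=\prox_{\gamma h_K}(v)$, let $\pi_k=e^{p_k}/\sum_je^{p_j}$, and let $(\mathsf e_k)$ be the canonical basis. Then
\begin{equation}\label{e:prox}
p+\gamma(\pi-\mathsf e_1)=v.
\end{equation}
Take $y_k=p_k-p_K$ for $k<K$, so that $\pi$ is rational in $z=e^y$. Subtracting the last equation of \eqref{e:prox} from the others gives a system as in Problem~\ref{pb}. It is nonsingular because $H=\Diag(\pi)-\pi\pi^\top$ is positive semidefinite. The $y_k$ are independent modulo constants because $v\mapsto p$ is onto.

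As $y$ is rational in $(\gamma,v,z)$, the $z_k$ are algebraically independent over $\CC(\gamma,v)$. By \eqref{e:prox}, no $p_k$ is an algebraic function.

Identify $\QQ^{K-1}$ with the vectors of $\QQ^K$ whose entries sum to zero. On this space, $J=(\Id+\gamma H)^{-1}\gamma H$ and $\gamma H=J(\Id-J)^{-1}$. An invariant subspace is thus invariant under $H$ for all $\pi$ in the open simplex, hence for all $\pi$ in its closure. At $\pi=(\mathsf e_j+\mathsf e_k)/2$, we have
\[
4H=(\mathsf e_j-\mathsf e_k)(\mathsf e_j-\mathsf e_k)^\top.
\]
A nonzero invariant subspace contains a vector with two distinct entries, hence some $\mathsf e_j-\mathsf e_k$. It then contains every $\mathsf e_j-\mathsf e_l$. So $J$ is irreducible.

The entries of $J$ and of $\delta\pi$ are rational in $(\gamma,\pi)$, and $\delta\gamma=0$. So every element of $\II$ is a rational function of $(\gamma,\pi)$. Conversely, $(\gamma,\pi)$ is a rational function of $\II$. For $K\ge3$, it is determined by the off-diagonal entries $-\gamma\pi_j\pi_k$ of $\gamma H$. For $K=2$, it is determined by
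\[
\kappa=\frac J{1-J}=2\gamma\pi_1(1-\pi_1)\qquad\text{and}\qquad\delta\kappa=\kappa(1-2\pi_1)(J-1).
\]
Hence $\rho$ is the rank of $(\gamma,v)\mapsto(\gamma,\pi)$, which is $K$. For fixed $\gamma$, the same argument gives $K-1$.
\qed\end{proof}

For $K=2$, we have $p_1-p_2=\prox_{2\gamma h}(v_1-v_2)$. The two-variable Lambert function used in \cite{BCCP} therefore cannot be replaced by the classical Lambert function, or by any finite family of smooth functions of one variable.

\section{Consequences for algorithms}\label{s:algo}
Table~\ref{tab} collects the arities. Its first line holds because a unique minimizer of a piecewise polynomial problem is a semialgebraic function of the data.

\begin{table}[h]
\centering
\caption{Arity of estimators, as functions of the data, and of proximity operators, as functions of $(\gamma,v)$. The last two lines are under the assumptions of Proposition~\ref{p:est}.}\label{tab}
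\begin{tabular}{lc}
\toprule
Function & Arity\\
\midrule
Unique estimator with hinge or Huber loss and $\ell_1$ penalty & $0$\\
Proximity operator of the exponential loss & $1$\\
Proximity operator of the $K$-class logistic loss & $K$\\
Maximum likelihood logistic estimator & $N(L-N)$\\
$\ell_1$-penalized logistic estimator with $s$ active features & $s(L-s+1)$\\
\bottomrule
\end{tabular}
\end{table}

Algorithms may also branch, draw random mini-batches, and stop at a time that depends on the data. The next statement covers these possibilities.

\begin{corollary}\label{c:algo}
Under the assumptions of Proposition~\ref{p:est}, let $m<m^*$ and $i\in S$. Consider a procedure with countably many finite execution paths. Suppose that the data following a given path lie in an open set on which the operations of that path form a formula of arity $m$. Then the procedure returns $w_i$ exactly only on a null set of data in $\OO$.
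\end{corollary}
\begin{proof}
Each path is exact only on a null set, and there are countably many paths.
\qed\end{proof}

The iterations of \cite{BCCP} consist of linear algebra, thresholding, and scalar logistic proximity operators, so they have arity at most $2$. The corollary also excludes far stronger oracles. We give two examples, with $\lambda=0$.

\begin{itemize}
\item The exact proximity operator of the total loss of a mini-batch of $q$ samples is an analytic function of $qN+N+1$ inputs. For $N\ge2$ and $q\le L-N-2$, this number is less than $N(L-N)$. Finitely many such calls, combined with arbitrary algebraic computations on the whole data set, fail to solve \eqref{e:train} for almost all data in $\OO$.
\item Let $L\ge N+2$, and consider an exact solver for all maximum likelihood problems with $L-1$ samples, $N$ features, and a unique solution. A linear change of features turns $N$ of the samples into the canonical basis. Each call is then an analytic function of $N(L-1-N)$ inputs, followed by linear algebra. So finitely many calls, even on adaptively constructed data, fail to solve the problem with $L$ samples for almost all data in $\OO$.
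\end{itemize}

The second example contrasts with least squares, where a sample is added exactly by a rank-one update.

\section{Conclusion}\label{s:concl}
We have computed the least number of variables in a smooth closed form for the solution to any nonsingular exponential system, with algebraic operations left free. The answer is read from the sensitivity matrix, and it is attained locally by exponentially algebraic special functions. For logistic regression, it shows that the number of variables grows with the number of classes for the proximity operator, and with the number of samples for the estimator. The results leave room for closed forms on special designs, which have measure zero. They give no lower bound on the cost of reaching a prescribed accuracy, and we leave that question open.

\begin{thebibliography}{99}
\bibitem{Ax} J.~Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971), 252--268.
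\bibitem{Beloshapka} V.~K.~Beloshapka, Analytic complexity of functions of two variables, Russ. J. Math. Phys. 14 (2007), 243--249.
\bibitem{BCCP} L.~M.~Brice\~no-Arias, G.~Chierchia, E.~Chouzenoux, and J.-C.~Pesquet, A random block-coordinate Douglas-Rachford splitting method with low computational complexity for binary logistic regression, arXiv:1712.09131, 2017.
\bibitem{CP} P.~L.~Combettes and J.-C.~Pesquet, Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221--1248.
\bibitem{FW} B.~Farb and J.~Wolfson, Resolvent degree, Hilbert's 13th problem and geometry, Enseign. Math. 65 (2019), 303--376.
\bibitem{FO} M.~Fels and P.~J.~Olver, Moving coframes II, Acta Appl. Math. 55 (1999), 127--208.
\bibitem{Hilbert} D.~Hilbert, Mathematical problems, Bull. Amer. Math. Soc. 8 (1902), 437--479.
\bibitem{JK} R.~Jaoui and J.~Kirby, Integration in finite terms and exponentially algebraic functions, arXiv:2510.26248, 2025.
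\bibitem{Kirby} J.~Kirby, The theory of the exponential differential equations of semiabelian varieties, Selecta Math. 15 (2009), 445--486.
\bibitem{Kolchin} E.~R.~Kolchin, Differential Algebra and Algebraic Groups, Academic Press, 1973.
\bibitem{Kolmogorov} A.~N.~Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, Dokl. Akad. Nauk SSSR 114 (1957), 953--956.
\bibitem{MS} A.~Maignan and T.~C.~Scott, Fleshing out the generalized Lambert W function, ACM Commun. Comput. Algebra 50 (2016), 45--60.
\bibitem{MB} I.~Mez\H{o} and \'A.~Baricz, On the generalization of the Lambert W function, Trans. Amer. Math. Soc. 369 (2017), 7917--7934.
\bibitem{Nishioka} K.~Nishioka, A note on the transcendency of Painlev\'e's first transcendent, Nagoya Math. J. 109 (1988), 63--67.
\bibitem{Ostrowski} A.~Ostrowski, \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen, Math. Z. 8 (1920), 241--298.
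\bibitem{Pregibon} D.~Pregibon, Logistic regression diagnostics, Ann. Statist. 9 (1981), 705--724.
\bibitem{Ritt} J.~F.~Ritt, Integration in Finite Terms, Columbia University Press, 1948.
\bibitem{Rosenlicht} M.~Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math. 65 (1976), 485--492.
\bibitem{Stepanova} M.~A.~Stepanova, Analytic complexity of differential algebraic functions, Sb. Math. 210 (2019), 1774--1787.
\bibitem{Umemura} H.~Umemura, Second proof of the irreducibility of the first differential equation of Painlev\'e, Nagoya Math. J. 117 (1990), 125--171.
\bibitem{Vitushkin} A.~G.~Vitushkin, On Hilbert's thirteenth problem and related questions, Russian Math. Surveys 59 (2004), 11--25.
\end{thebibliography}

\end{document}
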